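# ON THE PROOF OF DUALITY FOR HOFFMAN'S ABSTRACT LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This note gives short proofs of Hoffman's theorems [2, Theorems 3.1 and 3.2] that max = min for a pair of feasible dual linear programs over an algebra of sets, over the positive fractions with g.c.d. as addition, and over the integers with minimum as addition. For sets, Hoffman writes down optimal solutions and leaves their verification to the reader. For integers, he optimizes over mappings from rows to columns, allowing infinite coordinates, and he reaches the fractions one prime at a time. Later treatments of such programs include [4] and [5]. The simplest earlier proof we have found is that of Butkovič [1, Section 3], which covers the integers by means of residuation and conjugate matrices.

We show that, for integers and fractions alike, none of these devices is needed: after a scaling of the rows and columns, both programs are solved by constant vectors. For sets, a dual vector of cost zero becomes optimal when one term is added to it. Section 2 states the programs. Section 3 contains the proofs, which use no outside result, and records what they owe to earlier work.

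## 2. Formulation of the Dual Programs

In each example, $S$ is a partially ordered set with an addition and a multiplication. Both operations are associative, commutative and order preserving, and multiplication distributes over addition. The variables range over all of $S$ (in the notation of [2], $P=S$). Let $A=(a_{ij})$ be an $m\times n$ matrix, $b$ a column of $m$ entries and $c$ a row of $n$ entries, all from $S$, where $m,n\ge 1$. Vectors are compared entry by entry.

**Problem 1:** Among the columns $x\in S^n$ with $Ax\le b$, maximize $cx$.

**Problem 2:** Among the rows $y\in S^m$ with $yA\ge c$, minimize $yb$.

A vector satisfying the constraints of its problem is called *feasible*. We say that *duality holds* if, whenever both problems have feasible vectors, Problem 1 has a greatest value, Problem 2 has a least value, and the two are equal.

Any feasible $x$ and $y$ satisfy the familiar inequality

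$$cx\le (yA)x=y(Ax)\le yb. \tag{2.1}$$

It is therefore enough to find feasible $x$ and $y$ with

$$yb\le cx. \tag{2.2}$$

For then (2.1) gives $cx'\le yb=cx\le y'b$ for all feasible $x'$ and $y'$.

## 3. Proofs of Duality in the Three Examples

**Example 1:** $S$ is an algebra of subsets of a set. Addition is union, multiplication is intersection, and $\le$ is inclusion. A bar denotes the complement.

**Theorem 3.1:** Duality holds for Example 1.

**Proof:** Let $z$ be feasible for Problem 2, and let $\bar b$ be the row $(\bar b_1,\dots,\bar b_m)$. Define $x$, $t$ and $y$ by

$$\bar x_j=(\bar bA)_j,\qquad t=cx,\qquad y=\bar b+tz. \tag{3.1}$$

Since $x_j$ is disjoint from $\bar b_ia_{ij}$, we have $a_{ij}x_j\le b_i$ for all $i,j$, so $x$ is feasible. Since $t$ and $(zA)_j$ both contain $c_jx_j$,

$$(yA)_j=\bar x_j+t(zA)_j\ \ge\ \bar x_j+c_jx_j\ \ge\ c_j,$$

so $y$ is feasible. Since $\bar bb$ is empty, $yb=t(zb)\le t$, which is (2.2). ∎

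**Example 2:** $S$ consists of the positive fractions under ordinary multiplication. Here $a\le b$ means that $b/a$ is an integer, and the sum of $a$ and $b$ is their g.c.d.

**Example 3:** $S$ consists of the integers in their usual order. The product of $a$ and $b$ is their ordinary sum, and the sum of $a$ and $b$ is $\min(a,b)$.

In both examples $S$ is a group under its multiplication, and a sum is the greatest lower bound of its terms. We write $1$ for the identity of the group, which in Example 3 is the integer zero.

**Theorem 3.2:** Duality holds for Examples 2 and 3.

**Proof:** Dividing $c_j$ and column $j$ of $A$ by an element of $S$ only rescales the variable $x_j$ and both sides of the $j$th constraint of Problem 2. It therefore leaves the attainable values of both problems unchanged. By symmetry, so does dividing $b_i$ and row $i$ of $A$ by an element of $S$. Dividing each column by its $c_j$, and then each row by its sum, we may assume that

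$$c_j=1\quad\text{for all } j,\qquad \sum_j a_{ij}=1\quad\text{for all } i. \tag{3.2}$$

In particular, every $a_{ij}\ge 1$. Let $t=\sum_i b_i$, and take every $x_j=t$ and every $y_i=1$. Then

$$(Ax)_i=t\le b_i,\qquad (yA)_j=\sum_i a_{ij}\ge 1=c_j,\qquad cx=t=yb.$$

So $x$ and $y$ are feasible and satisfy (2.2). ∎

**Remark 1:** The first proof is valid in any Boolean algebra. The second is valid in any lattice-ordered group, with the meet as addition. The group need not be commutative, provided that columns are divided on the right and rows on the left. No total order is used, which is why the fractions need not be factored into primes.

**Remark 2:** In Theorem 3.2 the simplification lies in the argument, and the optimal vectors themselves are known. Undoing the scaling gives

$$y_i=\Big(\sum_j a_{ij}c_j^{-1}\Big)^{-1},\qquad x_j=c_j^{-1}(yb).$$

In Example 3 this $y$ is Hoffman's, and the pair is Butkovič's after a change of signs and an exchange of the two problems. His verification uses both the max-plus and the min-plus matrix product, a conjugation $\#$ that exchanges them, the residuation law $Ax\le b\iff x\le A^{\#}b$, and the matrix inequality $u\otimes u^{\#}\ge I$. The normalization (3.2) replaces all of these.

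Scaling is an old device. Subtracting row minima is familiar from the Hungarian method [3]. Butkovič himself, after proving duality, scales $b$ and $c$ to constant vectors in order to treat integer programs [1, Section 4], and finds a constant optimal vector for one of the two problems. Normalizing the row sums in place of $b$ makes both optimal vectors constant, so that duality can be read off.

**Remark 3:** The vector $x$ in (3.1) is Hoffman's. His $y_i$ is a sum over the columns with a product over the rows nested inside it, and we have replaced it by $\bar b_i+tz_i$. This is a Boolean counterpart of the vector $t\otimes b^{\#}$ of [1], with the feasible vector $z$ making up for the lack of division. Duality over residuated structures is also studied in [5]. We have not been able to consult [4] or [5], and claim no priority for the formula.
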